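# Near-Optimal Regret for Policy Optimization in Contextual Games with Offline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an offline regression oracle suffices for policy optimization against adaptive opponents. Contexts are i.i.d., and the loss also depends on a move that an adversary picks from an arbitrary set and reveals after the round. Our algorithm is oracle-efficient and, with high probability, has regret $\widetilde O(\sqrt{KA\log|\mathcal F|})$ against the best of all contextual policies. Here $K$ is the number of rounds, $A$ is the number of arms, and $\mathcal F$ is the loss class. Up to logarithms, this rate is optimal even without an opponent. As a consequence, we obtain oracle-efficient algorithms that learn equilibria of general-sum contextual games and contextual Markov games at rate $\varepsilon^{-2}$, with no dependence on the number of joint actions.

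## 1. Introduction

*Policy optimization* (PO) improves a policy by shifting probability toward actions with small estimated loss. Its updates come from adversarial online learning, so it is a natural choice when the environment reacts to the agent. Examples include bidding, pricing against competitors, and training by self-play.

Levy and Mansour (2026) analyzed PO in stochastic *contextual multi-armed bandits* (CMAB) with general function approximation. When a context arrives, their algorithm replays all past updates at that context, using the predictors previously returned by an offline regression oracle. This *counterfactual replay* runs an adversarial learner at every context simultaneously, and it attains regret $\widetilde O(\sqrt{KA\log|\mathcal F|})$.

Their loss function never changes, so the learner's robustness to adversaries goes unused. We ask whether it can be used: *can an agent that has only an offline oracle have optimal regret against an opponent?*

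The obstacle is that an offline oracle is accurate only on the past. Existing analyses transfer this accuracy to the present by counting visits to each arm, or through a structural measure such as the eluder dimension. An opponent can make a new move in every round, and with $n$ players there are $A^{n-1}$ such moves. Nor can we first turn the offline oracle into an online predictor. Under standard complexity conjectures, no efficient general conversion exists (Foster et al., 2024).

**Summary of our main contributions.** We answer the question positively.

1. Our algorithm, `PO-REV`, has regret $\widetilde O(\sqrt{KA\log|\mathcal F|})$ against any adaptive opponent (Theorem 3.1). We assume nothing about the opponent's move set and nothing about $\mathcal F$ beyond realizability. A variant has swap regret $\widetilde O(A\sqrt{K\log|\mathcal F|})$.
2. In $n$-player general-sum contextual games, self-play reaches an $\varepsilon$-coarse correlated equilibrium in $\widetilde O(A\log|\mathcal F|/\varepsilon^2)$ rounds. A correlated equilibrium costs one more factor of $A$ (Theorem 5.2).
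3. The $A/\varepsilon^2$ rate for coarse correlated equilibria extends to contextual Markov games with unknown dynamics (Theorem 5.3).

The main idea is to treat the oracle as a source of *revisions*. Each round's loss is re-estimated on windows of length $1,2,4,\dots$, so later revisions are smaller but arrive with longer delays. We feed these revisions back into the policy updates so that each time scale costs about $\sqrt K$, and the costs add without cross terms. The algorithm never needs to predict a future loss accurately.

### 1.1 Related Literature Review

**CMAB with offline oracles.** Xu and Zeevi (2020) and Simchi-Levi and Xu (2022) obtained optimal regret from offline regression, and the former introduced counterfactual confidence bounds. Levy and Mansour (2026) did so with PO, and we build on their replay. Related work treats structured action spaces (Qin and Zhang, 2026), contextual MDPs (Levy et al., 2026), and PO without bonuses (Attias et al., 2026). These results do not cover an opponent who controls the losses.

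**Adversarial losses with i.i.d. contexts.** Neu and Olkhovskaya (2020) and Liu et al. (2023) run a learner at every context when losses are linear. Banihashem and Hajiaghayi (2026) compete with a finite policy class, given an exact optimizer over that class and a context sampler. We compete with all policies using a regression oracle. In exchange, we assume realizability and observe the opponent's move.

**Games.** Sessa et al. (2020) study contextual games under kernel assumptions, and Xiang et al. (2026) study contextual matrix games. The general multi-agent reduction of Foster et al. (2023) requires online estimation. Cui et al. (2023) and Wang et al. (2023) avoid the joint action space under linear or eluder-type structure. To our knowledge, no earlier reduction to offline regression achieves $\sqrt K$ regret for general classes without paying for the number of joint actions.

**Techniques.** At a single context, our problem has feedback that changes retroactively, as in Bar-On and Mansour (2025). Our correction is a form of defensive forecasting (Vovk et al., 2005). Its analysis adapts the energy identity of the least-mean-squares filter (Hassibi et al., 1996). Cancelling inverse probabilities with a negative regret term is an idea from Agarwal et al. (2017).

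## 2. Preliminaries and Notations

Let $\mathcal C$ be a finite but arbitrarily large context set with an unknown distribution $\mathcal D$. Let $\mathcal A$ be a set of $A\ge2$ arms, and let $\mathcal Z$ be any set of moves. Round $k=1,\dots,K$ proceeds as follows.

1. The history determines the agent's policy $\pi_k:\mathcal C\to\Delta(\mathcal A)$. Knowing both, the opponent secretly picks $z_k\in\mathcal Z$.
2. The agent sees a fresh $c_k\sim\mathcal D$ and plays $a_k\sim\pi_k(c_k,\cdot)$.
3. She observes $z_k$ and a loss $y_k\in[0,1]$ with conditional mean $f_\star(c_k,a_k,z_k)$.

If players have independent private contexts, $z_k$ can be the other players' realized actions. If the opponent also sees $c_k$, then $z_k$ is his *policy*, as in the revealed-policy model of Liu et al. (2022).

Some such disclosure is necessary. Suppose the opponent plays matching pennies according to a fixed, hidden, random function of a uniform context. If $|\mathcal C|\gg K$, seeing only his realized actions leaves the agent with linear regret.

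**Learning objective.** The regret is
$$
\mathcal R_K=\max_{\pi:\mathcal C\to\mathcal A}\sum_{k=1}^K\mathbb E_{c\sim\mathcal D}\Big[\langle\pi_k(c,\cdot),f_\star(c,\cdot,z_k)\rangle-f_\star(c,\pi(c),z_k)\Big].
$$
The comparator is chosen in hindsight, and the expectation is only over a fresh context. For any fixed comparator, Azuma's inequality transfers a bound on $\mathcal R_K$ to the observed contexts at an additive cost $O(\sqrt{K\log(1/\delta)})$. The case $|\mathcal Z|=1$ is stochastic CMAB.

**Additional notations.** We take $K=2^J$ with $J\ge1$, and write $G=J+1$. Other horizons can be padded with rounds of known zero loss. For $0\le j\le J$, split $[K]$ into consecutive *windows* of length $2^j$, and let $I_j(k)$ be the window containing $k$.

### 2.1 Offline Function Approximation

**Assumption 2.1 (Realizability).** The function $f_\star$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions.

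**Assumption 2.2 (Offline oracle).** Given the examples of a completed window $I$, the oracle returns a $[0,1]$-valued predictor $\hat f_I$. For a known $\mathcal E\ge1$, with probability at least $1-\delta$, every window satisfies
$$
\sum_{k\in I}\mathbb E_{c\sim\mathcal D,\;a\sim\pi_k(c,\cdot)}\Big[\big(\hat f_I(c,a,z_k)-f_\star(c,a,z_k)\big)^2\Big]\le\mathcal E .
$$

For finite $\mathcal F$, least squares satisfies this with $\mathcal E=3\log(2K|\mathcal F|/\delta)$ (Lemma B.1). The analysis uses $\mathcal F$ only through Assumption 2.2, so any other regression method with this guarantee can be substituted.

## 3. Algorithm and Main Result

We first show why two direct adaptations of PO fail. Both examples have one context, two arms, $z_k=k$, and an oracle whose total squared error on the entire past is at most one.

*Estimating each round once.* Let the losses always be $(0,1)$. The oracle may report $(\frac12,\frac12)$ for the newest round. Exponential weights on these reports stays uniform and has linear regret.

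*Re-estimating the whole past.* Now run exponential weights with rate $\eta$ on the cumulative losses given by the latest predictor. On the constant losses $(0,1)$, its regret is $\Omega(\min\{K,1/\eta\})$.

Next take losses $(\frac12,\frac12+\frac{(-1)^k}{4})$. After round $k$, let the oracle shift all its estimates of arm 2 by $(-1)^k/(4\sqrt K)$. The arm that is worse in the coming round always has probability at least $\frac12$. In the second half of the game, it has probability $\frac12+\Omega(\min\{1,\eta\sqrt K\})$. The two arms have equal total loss, so the regret is $\Omega(K\min\{1,\eta\sqrt K\})$. Thus every $\eta$ suffers $\Omega(K^{3/4})$ on one of the two instances.

Our algorithm has two ingredients. We describe them at a fixed context $c$, writing $p_k=\pi_k(c,\cdot)$.

**Revisions and ledgers.** The level-$j$ estimate of round $k$, and its revision for $j\ge1$, are
$$
\ell_k^j=\hat f_{I_j(k)}(c,\cdot,z_k)\in[0,1]^{\mathcal A},\qquad \Delta_k^j=\ell_k^j-\ell_k^{j-1}\in[-1,1]^{\mathcal A}.
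$$
The revision is unknown until $I_j(k)$ ends, so the policy update uses a substitute $m_k^j$. A *ledger* $\Lambda_j$ records how much regret the past substitutes have failed to account for. New substitutes are chosen to reduce this balance.

The ledger has an entry for each arm and each dyadic probability scale. Let $\nu_k(a)=\lceil\log_2(1/p_k(a))\rceil$. For $x\in\mathbb R^{\mathcal A}$, define
$$
(\Psi_kx)(a,\nu)=\mathbf 1\{\nu=\nu_k(a)\}\,2^{-\nu/2}\big(\langle p_k,x\rangle-x(a)\big).
$$
Ledgers carry the Euclidean norm. Loss vectors carry the inner product $\langle x,x'\rangle_k=\sum_ap_k(a)x(a)x'(a)$, with norm $\|\cdot\|_k$. The adjoint of $\Psi_k$ is then
$$
(\Psi_k^*\Lambda)(a)=\sum_b v(b)-\frac{v(a)}{p_k(a)},\qquad v(b)=2^{-\nu_k(b)/2}\Lambda(b,\nu_k(b)).
$$

**Counterfactual bonuses.** Let $M_k(a)$ be the largest amount by which arm $a$ has ever trailed the agent in the replay. We give the arm a cumulative bonus $M_k(a)/2$, and an exploration weight that decreases with $M_k(a)$. An arm can therefore become rare, and hence poorly estimated, only after earning a large bonus.

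---

**Algorithm 1: Policy Optimization with Revisions (`PO-REV`)**

**Inputs:** $K$ and $\beta>0$. Set $\eta=1/(2G\sqrt K)$.

In round $t$, observe $c_t$ and run Replay$(c_t)$ until it produces $p_t$. Play $a_t\sim p_t$ and observe $(y_t,z_t)$. Then call the oracle on every window ending at $t$.

**Replay$(c)$.** Initialize $R_0=M_0=0$ and $\Lambda_1=\dots=\Lambda_J=0$. For $k=1,2,\dots$:

1. *Policy improvement.* Set $p_k\propto q_k+\gamma_k$, where $Y_{k-1}=R_{k-1}+M_{k-1}/2$ and
$$
q_k(a)=\frac{e^{\eta Y_{k-1}(a)}}{A+\sum_be^{\eta Y_{k-1}(b)}},\qquad \gamma_k(a)=\frac{\beta}{\beta A+M_{k-1}(a)}.
$$
2. *Policy evaluation.* Let $m_k^j$ be $2^{-j}\Psi_k^*\Lambda_j$, clipped coordinatewise to $[-1,1]$. Set $g_k=\ell_k^0+\sum_{j=1}^Jm_k^j$.
3. *Bonus update.* Set $r_k(a)=\langle p_k,g_k\rangle-g_k(a)$, $R_k=R_{k-1}+r_k$, and $M_k=\max\{M_{k-1},-R_k\}$.
4. *Ledger update.* For each $j\ge1$ such that $2^j$ divides $k$, set
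$$
\Lambda_j\leftarrow\Lambda_j+\sum_{s\in I_j(k)}\Psi_s(\Delta_s^j-m_s^j).
$$

---

Computing $p_t$ uses only windows that ended before round $t$. Hence the history determines $\pi_t$ at every context.

**Theorem 3.1 (Regret bound).** *Let $\beta=\sqrt{GK\mathcal E/A}$. Against any opponent, with probability at least $1-\delta$,*
$$
\mathcal R_K\le34\,(\log_2 2K)^{3/2}\sqrt{KA\mathcal E}.
$$
*For least squares over a finite class, this is $\widetilde O\big(\sqrt{KA\log(|\mathcal F|/\delta)}\big)$.*

**Discussion.** Already for $|\mathcal Z|=1$, the worst-case regret is $\Omega(\sqrt{KA\log|\mathcal F|/\log A})$ for large enough $K$ (Agarwal et al., 2012). The opponent therefore costs only logarithmic factors. The algorithm makes fewer than $2K$ oracle calls, on $KG$ examples in total. Its remaining work is $O(K^2AG)$ arithmetic operations and predictor evaluations.

## 4. Regret Analysis

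We prove a deterministic inequality at each context and then average it. Fix $c$, write $\ell_k=f_\star(c,\cdot,z_k)$, and define
$$
E_j=\sum_{k=1}^K\|\ell_k^j-\ell_k\|_k^2,\qquad U=\sum_{j=0}^J2^jE_j .
$$

**Proposition 4.1 (Single-context bound).** *Let $\beta\ge\sqrt K/A$. For all sequences $\ell_k,\ell_k^j\in[0,1]^{\mathcal A}$ and every arm $u$, Replay satisfies*
$$
\sum_{k=1}^K\big(\langle p_k,\ell_k\rangle-\ell_k(u)\big)\le G\Big(\frac{24U}{\beta}+2\beta A+2\sqrt K\log(41A)\Big).
$$

The algorithm does not know $U$. This matters because the oracle controls $U$ only on average over contexts.

Let $e_u$ be the point mass on $u$. The left-hand side equals
$$
\underbrace{R_K(u)}_{(i)}+\underbrace{\sum_{j=1}^J\sum_{k}\langle p_k-e_u,\Delta_k^j-m_k^j\rangle}_{(ii)}+\underbrace{\sum_k\langle p_k-e_u,\ell_k-\ell_k^J\rangle}_{(iii)}.
$$
Term $(i)$ is the regret on the surrogate losses $g_k$. Term $(ii)$ is the difference between the revisions and their substitutes. Term $(iii)$ is the error of the final estimate.

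**Lemma 4.2 (Term $(i)$ bound).**
$$
R_K(u)\le2G\sqrt K\log(41A)+\beta A\log(1+2G\sqrt K)-\tfrac12M_K(u).
$$

*Proof.* Since $|g_k(a)|\le G$, we have $|r_k(a)|\le2G$ and $0\le M_k(a)-M_{k-1}(a)\le2G$. Define
$$
W_k=A+\sum_ae^{\eta Y_k(a)},\qquad W_k'=A+\sum_ae^{\eta(Y_{k-1}(a)+r_k(a))}.
$$
We have $|\eta r_k(a)|\le1/\sqrt K$, and $e^x\le1+x+x^2$ for $|x|\le1$. Thus
$$
W_k'\le W_{k-1}\big(1+\eta\langle q_k,r_k\rangle+1/K\big).
$$

An arm contributes to $W_k-W_k'$ only when its value of $M$ increases, and then $R_k(a)=-M_k(a)$. Suppressing $a$, its contribution is
$$
e^{-\eta M_k/2}\big(1-e^{-\eta(M_k-M_{k-1})/2}\big)\le e^{-\eta M_{k-1}/2}-e^{-\eta M_k/2}.
$$
These bounds telescope to at most one per arm. Since $W_k'\ge A$, we get $\sum_k\log(W_k/W_k')\le1$. Using $W_0=2A$,
$$
\eta Y_K(u)\le\log W_K\le\log(2A)+2+\eta\sum_k\langle q_k,r_k\rangle. \tag{1}
$$

Because $\langle p_k,r_k\rangle=0$, we have $\langle q_k,r_k\rangle=-\langle\gamma_k,r_k\rangle$. Fix an arm, suppress it again, and put $X_k=R_k+M_k\ge0$. Then
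$$
-r_k=(M_k-M_{k-1})-(X_k-X_{k-1}).
$$
The sequence $\gamma_k$ is nonincreasing and $X_0=0$, so summation by parts gives $\sum_k\gamma_k(X_k-X_{k-1})\ge0$. Therefore
$$
\begin{aligned}
-\sum_k\gamma_kr_k&\le\sum_k\gamma_{k+1}(M_k-M_{k-1})+2G\sum_k(\gamma_k-\gamma_{k+1})\\
&\le\beta\log\Big(1+\frac{M_K}{\beta A}\Big)+\frac{2G}{A}.
\end{aligned}
$$
Sum over the arms, using $M_K\le2GK$ and $\beta A\ge\sqrt K$, and substitute into (1). The lemma follows from $2G\le2G\sqrt K$ and $2e^3\le41$. ∎

The next lemma is the key step. It bounds each ledger in terms of its own revisions alone, however quickly the policy moves during a window.

**Lemma 4.3 (Ledger bound).** *After step $K$, $\;\|\Lambda_j\|^2\le2^j\sum_k\|\Delta_k^j\|_k^2$.*

*Proof.* Since $2^{-\nu_k(a)}\le p_k(a)$,
$$
\|\Psi_kx\|^2\le\sum_ap_k(a)\big(\langle p_k,x\rangle-x(a)\big)^2\le\|x\|_k^2. \tag{2}
$$
Fix a window $I$ of length $D=2^j$ and drop the index $j$. Let $\Lambda$ and $\Lambda'$ be the ledger before and after the window. Let $\tilde m_k=\Psi_k^*\Lambda/D$ be the substitute before clipping. By (2) and Cauchy–Schwarz,
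$$
\|\Lambda'\|^2\le\|\Lambda\|^2+D\sum_{k\in I}\Big(2\langle\tilde m_k,\Delta_k-m_k\rangle_k+\|\Delta_k-m_k\|_k^2\Big).
$$
Since $\Delta_k(a)\in[-1,1]$, clipping gives
$$
(\tilde m_k(a)-m_k(a))(\Delta_k(a)-m_k(a))\le0 .
$$
We may therefore replace $\tilde m_k$ by $m_k$ in the bound. Each summand then equals $\|\Delta_k\|_k^2-\|m_k\|_k^2$. Summing over the windows proves the claim. ∎

**Lemma 4.4 (Terms $(ii)$ and $(iii)$ bound).**
$$
(ii)+(iii)\le\frac{24GU}{\beta}+\frac{\beta A}2+\frac12M_K(u).
$$

*Proof.* Put $\Lambda_{J+1}=\sum_k\Psi_k(\ell_k-\ell_k^J)$ and $Z=\sum_{j=1}^{J+1}\Lambda_j$. By (2), $\|\Lambda_{J+1}\|^2\le2^JE_J$. By Lemma 4.3, $\|\Lambda_j\|^2\le2^{j+1}(E_j+E_{j-1})$ for $j\le J$. Hence
$$
\|Z\|^2\le G\sum_{j=1}^{J+1}\|\Lambda_j\|^2\le6GU .
$$

Each of $q_k$ and $\gamma_k$ has total mass at most one, so $p_k\ge\gamma_k/2$. Consequently
$$
1/p_k(u)\le\rho:=2\big(A+M_K(u)/\beta\big)\quad\text{for all }k.
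$$
Every scale visited by $u$ thus satisfies $2^\nu\le2\rho$, and the sum of $2^\nu$ over these scales is at most $4\rho$. By the definition of $\Psi_k$, Cauchy–Schwarz, and AM–GM,
$$
(ii)+(iii)=\sum_\nu2^{\nu/2}Z(u,\nu)\le\sqrt{24G\rho U}\le\frac{\beta\rho}{4}+\frac{24GU}{\beta}.
$$
Substituting $\rho$ gives the lemma. ∎

*Proof of Proposition 4.1.* Add Lemmas 4.2 and 4.4. The terms $M_K(u)/2$ cancel, and $\frac12+\log(1+2G\sqrt K)\le2G$. ∎

*Proof of Theorem 3.1.* Level $j$ has $K/2^j$ windows. On the event of Assumption 2.2, $\mathbb E_c[E_j]\le K\mathcal E/2^j$, and so
$$
\mathbb E_c[U]\le GK\mathcal E. \tag{3}
$$
Apply Proposition 4.1 at each context with its best arm in hindsight, and average over $c$. Since $\log(41A)\le4\sqrt A$,
$$
\mathcal R_K\le G\big(26\sqrt{GKA\mathcal E}+8\sqrt{KA}\big)\le34G^{3/2}\sqrt{KA\mathcal E}.\qquad∎
$$

## 5. Applications to Games

### 5.1 Swap Regret

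Swap regret compares the agent with every rule $\phi:\mathcal C\times\mathcal A\to\mathcal A$ that replaces her arm $a$ at context $c$ by $\phi(c,a)$.

We apply the reduction of Blum and Mansour (2007) inside the replay. Run one copy of Replay per arm, and let $B_k(a,\cdot)$ be the distribution produced by copy $a$. Play the stationary distribution $p_k=p_kB_k$, and give copy $a$ the estimates $p_k(a)\ell_k^j$.

**Theorem 5.1.** *With $\beta=\sqrt{GK\mathcal E}/A$, with probability at least $1-\delta$, the swap regret is at most*
$$
26G^{3/2}A\sqrt{K\mathcal E}+2GA\sqrt K\log(41A).
$$

*Proof.* Fix a context. Apply Proposition 4.1 to copy $a$, with true losses $p_k(a)\ell_k$ and comparator $\phi(c,a)$. By stationarity, the regrets of the copies sum to the swap regret against $\phi$. Stationarity also gives, for every $x$,
$$
\sum_a\sum_bB_k(a,b)\,p_k(a)^2x(b)^2\le\sum_bp_k(b)x(b)^2 .
$$
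So the error terms of the copies sum to at most $U$. The swap regret at this context is therefore at most
$$
G\big(24U/\beta+2\beta A^2+2A\sqrt K\log(41A)\big). \tag{4}
$$
Average over contexts using (3). ∎

### 5.2 General-Sum Contextual Games

Now $n$ players see a common context and choose a joint action $\mathbf a\in\mathcal A^n$, which all of them then observe. Player $i$ has mean loss $f_i(c,\mathbf a)$, with $f_i\in\mathcal F$. She runs the oracle on her own losses and publishes the predictors.

We take $\mathcal E$ large enough that Assumption 2.2 holds for all players at once, with errors measured under each round's distribution of $(c,\mathbf a)$. Least squares gives $\mathcal E=3\log(2nK|\mathcal F|/\delta)$.

A joint policy $\sigma:\mathcal C\to\Delta(\mathcal A^n)$ is an *$\varepsilon$-correlated equilibrium* (CE) if, for every $i$,
$$
\mathbb E_c\Big[\max_{\phi:\mathcal A\to\mathcal A}\mathbb E_{\mathbf a\sim\sigma(c)}\big[f_i(c,\mathbf a)-f_i(c,\phi(a_i),a_{-i})\big]\Big]_+\le\varepsilon .
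$$
The positive part is taken at each context. Restricting $\phi$ to constant maps defines an *$\varepsilon$-coarse correlated equilibrium* (CCE).

**Joint replay.** To avoid summing over joint actions, the replay samples them. In each round, draw a fresh public array $\omega=(\omega_{k,i})$ of independent uniform variables. At step $k$ of the replay, player $i$ computes $p_{k,i}$ and uses $\omega_{k,i}$ to draw $a_{k,i}\sim p_{k,i}$. Her estimates for this step are $\hat f_{i,I_j(k)}(c,\cdot,a_{k,-i})$.

In round $t$, the players execute the joint action $\mathbf a_t$ from this replay. Let $\sigma_k(c)$ be the law of $\mathbf a_k$ over $\omega$.

**Theorem 5.2.** *With probability at least $1-\delta$, the policy $\frac1K\sum_k\sigma_k$ is an $\varepsilon$-CCE with $\varepsilon=34G^{3/2}\sqrt{A\mathcal E/K}$. If the players use the swap variant, it is an $\varepsilon$-CE with $\varepsilon=\widetilde O(A\sqrt{\mathcal E/K})$. Apart from oracle calls, both procedures use $\mathrm{poly}(n,A,K)$ operations and predictor evaluations.*

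*Proof.* Fix all predictors and draw a fresh pair $(c,\omega)$. Neither $p_{k,i}$ nor $a_{k,-i}$ depends on $\omega_{k,i}$. Hence every function $\psi$ satisfies
$$
\mathbb E_{\mathbf a\sim\sigma_k(c)}\psi(\mathbf a)=\mathbb E_\omega\sum_ap_{k,i}(a)\,\psi(a,a_{k,-i}). \tag{5}
$$
Take player $i$'s true loss vectors to be $f_i(c,\cdot,a_{k,-i})$, and let $U_i$ be her error term. Applying (5) to the squared prediction errors gives $\mathbb E_{c,\omega}[U_i]\le GK\mathcal E$.

Now apply (5) to her gain from a deviation $\phi$. Her total gain at $c$ is at most the $\omega$-average of the bound in Proposition 4.1, or of (4) for the swap variant. These bounds are nonnegative and do not depend on $\phi$. Average over $c$ and divide by $K$. ∎

### 5.3 Contextual Markov Games

Finally, let each context determine a Markov game. There are $S$ states in total, in layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. The mean losses $f_i(c,s,\mathbf a)\in[0,1]$ lie in $\mathcal F$, and the transition kernel $P(\cdot\mid c,s,\mathbf a)$ lies in a class $\mathcal P$.

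Write $D_{\mathrm H}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We assume that, with probability at least $1-\delta$, every oracle call satisfies, for every $i$,
$$
\sum_{k\in I}\mathbb E\big[(\hat f_{i,I}-f_i)^2+D_{\mathrm H}^2(\hat P_I,P)\big]\le\mathcal E. \tag{6}
$$
The $k$-th expectation is under the distribution that generated the $k$-th triple $(c,s,\mathbf a)$. For finite classes and $N$ calls, least squares and maximum likelihood give $\mathcal E=O(\log(nN|\mathcal F||\mathcal P|/\delta))$ by Lemma B.1.

For a Markov joint policy, let $\mathrm{gap}_i$ be player $i$'s expected total loss minus that of her best response to the other players.

**Theorem 5.3.** *There is an algorithm that uses $\widetilde O(S^5H^5A\mathcal E/\varepsilon^2)$ episodes and outputs a Markov joint policy for each context $c$ and public random seed $\omega$. With probability at least $1-\delta$,*
$$
\max_i\mathbb E_{c,\omega}\big[(\mathrm{gap}_i)_+\big]\le\varepsilon.
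$$
*Its numbers of operations, predictor evaluations, and oracle calls are polynomial in $n,A,S,H,\mathcal E$ and $1/\varepsilon$.*

The proof is in Appendix A.

## 6. Conclusions and Discussion

Counterfactual replay lets PO keep its adversarial guarantee when losses are estimated only offline. The agent needs an accurate account of the past, together with a way to absorb corrections to that account. Lemma 4.3 supplies the latter. Its proof uses only that the maps $\Psi_k$ are linear contractions, so it may also be useful for other objectives defined in hindsight.

Several gaps remain. The swap bound exceeds the lower bound inherited from external regret by about $\sqrt A$. Theorem 5.3 bounds sample complexity rather than regret, and its powers of $S$ and $H$ are not optimized. The total running time is quadratic in $K$, and we have not evaluated the algorithm empirically.

## Appendix A. Proofs: Contextual Markov Games

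We follow the layer-by-layer scheme of Daskalakis et al. (2023) and Wang et al. (2023). The occupancy bonuses are in the spirit of Levy et al. (2026). The new component is the stage solver, Proposition 4.1.

**Parameters.** Set
$$
\alpha=G^{3/2}\sqrt{A\mathcal E/K},\qquad\kappa=11\alpha,\qquad T=1+\lfloor S\log_2(1/\kappa)\rfloor .
$$
Take $K$ large enough that $\kappa\le\frac12$. Then $H\le S\le T$.

All policies, values, and occupancies below are functions of $(c,\omega)$. The algorithm computes those it needs by replay from the stored predictors. Each episode has a fresh seed $\omega$, which contains a separate array for every iteration and state.

**Algorithm.** Let $\sigma^0$ play a fixed joint action. Once a policy $\sigma^t$ has been constructed, run it for $K$ episodes and fit the transitions of each layer. Let $d^t$ and $\hat d^t$ be its state occupancies under the true and fitted transitions.

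In iteration $t=1,\dots,T$, define
$$
w^t(s)=\max\{\kappa,\hat d^0(s),\dots,\hat d^{t-1}(s)\},\qquad b^t(s)=\frac{H\kappa}{w^t(s)} .
$$
Start with terminal values $V_i=0$. For $h=H,\dots,1$, do the following.

1. Run $K$ episodes. In each, follow a uniformly chosen policy from $\sigma^0,\dots,\sigma^{t-1}$ up to layer $h$. The state $s$ reached has distribution $\mu^t=\frac1t\sum_{t'<t}d^{t'}$.
2. In the $k$-th of these episodes, play step $k$ of the joint replay at $s$, with $\beta=\sqrt{GK\mathcal E/A}\,/\,w^t(s)$. The stage losses are $Q_i/H$, where $Q_i=f_i+PV_i$. Their estimates are $\hat Q_{i,I}/H$, where $\hat Q_{i,I}=\hat f_{i,I}+\hat P_IV_i$. The oracle is called on windows of these $K$ episodes.
3. For $s\in\mathcal S_h$, let $\sigma^t(s)$ be uniform over the replayed joint actions $\mathbf a_1,\dots,\mathbf a_K$. Set
$$
\hat v_i(s)=\frac1K\sum_k\langle p_{k,i},\hat Q_{i,[K]}(s,\cdot,a_{k,-i})\rangle,\qquad V_i(s)=[\hat v_i(s)-b^t(s)]_+ .
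$$

At $(c,\omega)$, output $\sigma^t$ for the first $t\ge1$ with $\hat d^t\le2w^t$ at every state. Such a $t\le T$ exists, because each failure doubles one of $S$ weights lying in $[\kappa,1]$.

*Proof of Theorem 5.3.* Work on the event (6). Expectations are over a fresh $(c,\omega)$.

**Step 1: Occupancies.** The triangle and data-processing inequalities give
$$
D_{\mathrm H}(d^t_{h+1},\hat d^t_{h+1})\le D_{\mathrm H}(d^t_h,\hat d^t_h)+\Big(\mathbb E_{s\sim d_h^t,\,\mathbf a\sim\sigma^t(s)}D_{\mathrm H}^2(P,\hat P)\Big)^{1/2}.
$$
By Cauchy–Schwarz and (6),
$$
\mathbb E\max_s\Big(\sqrt{d^t(s)}-\sqrt{\hat d^t(s)}\Big)^2\le H^2\mathcal E/K\le H^2\alpha^2.
$$
Call $(c,\omega)$ *good* if this maximum is at most $\kappa/4$ for all $0\le t\le T$. By Markov's inequality and a union bound, a pair is bad with probability at most $TH^2\alpha$.

A good pair satisfies $\hat d^t\le2d^t+\kappa/2$ and $d^t\le2\hat d^t+\kappa/2$. It follows that
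$$
w^t(s)>\kappa\ \Longrightarrow\ w^t(s)\le4T\mu^t(s),\qquad\text{and}\qquad d^t\le5w^t\ \text{ for the output iteration}. \tag{7}
$$

**Step 2: Stage games.** Fix $i$ and $t$ and suppress them. By induction, $V\in[0,H-h+1]$ on layer $h$, so the normalized losses and estimates lie in $[0,1]$. Total variation is at most $D_{\mathrm H}$, and hence
$$
(\hat Q-Q)^2/H^2\le(\hat f-f)^2+D_{\mathrm H}^2(\hat P,P).
$$
Let $\bar U(s)$ be the error term $U$ of the replay at $s$, divided by $GK\mathcal E$. The occupancy $\mu$ depends only on seeds of earlier iterations. Averaging over the player's own draws as in (5), and using (6), we obtain
$$
\mathbb E\sum_{s\in\mathcal S_h}\mu(s)\bar U(s)\le1. \tag{8}
$$

Define $\bar v$ as $\hat v$, with $Q$ in place of $\hat Q$. Also define
$$
v(s)=\mathbb E_{\mathbf a\sim\sigma(s)}Q(s,\mathbf a),\qquad v^\dagger(s)=\min_u\mathbb E_{\mathbf a\sim\sigma(s)}Q(s,u,a_{-i}).
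$$
Proposition 4.1 gives the first inequality below. Cauchy–Schwarz and $U\ge KE_J$ give the second:
$$
\frac{\bar v-v^\dagger}{H}\le24\alpha w\bar U+\frac{10\alpha}{w},\qquad
\frac{|\hat v-\bar v|}{H}\le\frac{\sqrt U}{K}\le\frac\alpha2\Big(w\bar U+\frac1w\Big). \tag{9}
$$
Let $\zeta=|v-\bar v|/H$. This is the absolute value of an average of $K$ martingale differences in the seeds, each bounded by one. Thus $\mathbb E\zeta(s)\le K^{-1/2}\le\alpha$.

Put $\xi=100TH\alpha\mu\bar U+H\zeta$. For a good pair, every state satisfies
$$
V\le v^\dagger+\xi,\qquad v\le V+2b+\xi. \tag{10}
$$
Indeed, if $w=\kappa$, then $b=H$ and $V=0$, so both inequalities are immediate. Otherwise they follow from (7), (9), and $b=11H\alpha/w$. Moreover, (8) gives $\mathbb E\sum_s\xi(s)\le101TH^2\alpha$.

**Step 3: The gap.** By backward induction, the first inequality in (10) shows that $V(s_1)$ exceeds the best-response value by at most $\sum_s\xi(s)$. The second shows that the value of $\sigma^t$ exceeds $V(s_1)$ by at most $\sum_sd^t(s)(2b(s)+\xi(s))$.

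For a good pair, (7) therefore bounds the gap of the output policy by
$$
110SH\alpha+2\sum_{t=1}^T\sum_s\xi^t(s).
$$
For a bad pair, the gap is at most $H$. Hence
$$
\mathbb E\big[(\mathrm{gap}_i)_+\big]\le110SH\alpha+202T^2H^2\alpha+TH^3\alpha\le313\,T^2H^2\alpha .
$$
Since $T=O(S\log K)$, it suffices to take $K=\widetilde O(S^4H^4A\mathcal E/\varepsilon^2)$. The algorithm uses $O(THK)$ episodes. Each $\sigma^t(s)$ is supported on at most $K$ joint actions, so all fitted values and occupancies are computable in polynomial time. ∎

## Appendix B. Auxiliary Lemmas

The following guarantee is standard. We include its proof because the data are collected adaptively.

**Lemma B.1 (Oracle convergence).** *Fix a window $I$. Suppose that each input $x_k$ is drawn from a distribution $\lambda_k$ determined by the past, which includes any move made before the draw. Under realizability, each of the following holds with probability at least $1-\delta'$.*

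1. *Least squares over a finite class $\mathcal F$ satisfies $\sum_{k\in I}\mathbb E_{\lambda_k}(\hat f-f_\star)^2\le3\log(|\mathcal F|/\delta')$.*
2. *Maximum likelihood over a finite class $\mathcal P$ satisfies $\sum_{k\in I}\mathbb E_{\lambda_k}D_{\mathrm H}^2(\hat P,P)\le2\log(|\mathcal P|/\delta')$.*

*Proof.* Fix $f\in\mathcal F$ and let $\theta=f-f_\star$. Put
$$
X_k=(f(x_k)-y_k)^2-(f_\star(x_k)-y_k)^2.
$$
Given the past and $x_k$, Hoeffding's lemma yields
$$
\mathbb E\,e^{-X_k}\le e^{-\theta(x_k)^2/2}\le1-\theta(x_k)^2/3.
$$
Therefore $\exp\big(\sum_k(\frac13\mathbb E_{\lambda_k}\theta^2-X_k)\big)$ is a supermartingale. Apply Markov's inequality and a union bound over $f$. The least-squares solution has $\sum_kX_k\le0$, which proves the first claim.

For the second, fix $P'\in\mathcal P$ and take $X_k=\frac12\log\big(P(s_k'\mid x_k)/P'(s_k'\mid x_k)\big)$, where $s_k'$ is the observed next state. Given the past and $x_k$, we have $\mathbb E\,e^{-X_k}=1-\frac12D_{\mathrm H}^2(P',P)$, and the same argument applies. ∎

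A union bound over the oracle calls and the players gives the values of $\mathcal E$ used above.
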